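# Exact Efficiency of Prediction-Powered Regression under Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the value of corrupted unlabeled data for inference on one coefficient in Gaussian linear regression with $n$ labels and dimension $p\sim\gamma n$. With enough unlabeled data, the minimax asymptotic variance is a staircase in the corrupted fraction $\epsilon$. It jumps at $\epsilon=n^{-1/2},n^{-1/4},n^{-1/6},\dots$, and its heights satisfy $V_{k+1}=\sigma^2+\gamma V_k$, where $\sigma^2$ is the noise variance. When $\gamma>1$, the labeled data alone give no worst-case improvement over the pre-trained model. Yet every polynomially small $\epsilon$ permits asymptotically normal inference at the root-$n$ rate. Even a small fixed $\epsilon$ permits confidence intervals of length $n^{-1/2+o(1)}$, and we identify the optimal $o(1)$ to first order. These intervals do not require knowledge of $\epsilon$.

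## 1 Introduction

Labels are expensive and usually checked with care. Unlabeled covariates are cheap and often not checked at all. Prediction-powered inference (PPI; Angelopoulos et al., 2023) combines both kinds of data with a pre-trained model, so errors in the unlabeled set pass into its confidence intervals.

The Roica method (Anonymous, under review) addresses this with a robust mean of the imputed gradients, followed by one Newton step with the labeled Hessian. Its normal limit holds in fixed dimension when the corrupted fraction is $\epsilon=o(1/n)$. Its experiments use fixed fractions, and it selects $\epsilon$ by a cross-validation rule that has no coverage guarantee. This leaves three questions. How much efficiency survives at a given contamination level? Can a fixed level be tolerated? Can inference be valid when the level is unknown?

We answer them for linear regression with dimension proportional to $n$. In this regime the labeled Hessian is inconsistent, and the unlabeled data are valuable because they supply a better one. Their corruption leaves an error in that Hessian, but the clean labels can cancel its effect to any order. Each order has a price in variance, which we compute exactly.

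Our contributions are the following.

- We find the minimax asymptotic variance on every step of an infinite staircase (Theorem 1 and Table 1). The lower bound holds for all estimators and any amount of unlabeled data.
- We construct one confidence interval that is valid for all $\epsilon$ below an absolute constant. Its length is $O(n^{-1/2})$ when $\epsilon$ and the labeled-to-unlabeled ratio are polynomially small. Its length is $n^{-1/2+o(1)}$ for fixed $\epsilon$ (Theorem 2).
- For $\gamma>1$ we determine the subpolynomial cost of fixed contamination (Theorem 3).

**Table 1.** Squared minimax confidence radius, multiplied by $n/z_{1-\alpha/2}^2$, with enough unlabeled data.

| Contamination | $\gamma<1$ | $\gamma>1$ |
|---|---|---|
| $\epsilon\ll n^{-1/2}$ | $V_0$ | $V_0$ |
| $n^{-1/(2k)}\ll\epsilon\ll n^{-1/(2k+2)}$ | $V_k$ | $V_k$ |
| small fixed $\epsilon$ | $\sigma^2/(1-\gamma)$ | $\gamma^{(1+o(1))\log n/\log\log n}$ |
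| labeled data only | $\sigma^2/(1-\gamma)$ | of order $n$ |

## 2 Problem Formulation and Related Works

The labeled pairs $(X_i,Y_i)_{i\le n}$ are i.i.d., with
$$X\sim\mathcal N_p(0,\Sigma),\qquad Y=X^\top\theta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2)\text{ independent of }X. \tag{1}$$
The matrix $\Sigma\succ0$ is unknown and unrestricted, and no sparsity is assumed. A pre-trained linear predictor $f$ has excess risk at most $r^2$. Replacing $Y$ by $Y-f(X)$, we may assume $\theta^\top\Sigma\theta\le r^2$. The target is $\psi=a^\top\theta$ for a given $a\neq0$. Its natural unit is $s_\Sigma=(a^\top\Sigma^{-1}a)^{1/2}$.

**Definition 1 (Contamination).** An adversary who knows $(\Sigma,\theta)$ inspects $N$ independent draws from $\mathcal N(0,\Sigma)$ and replaces at most $\epsilon N$ of them by arbitrary points. The result is the unlabeled set. As in the analysis of Roica, it is independent of the labeled set.

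**Definition 2 (Minimax radius).** Fix $\alpha\in(0,1/2)$ and let $z=z_{1-\alpha/2}$ be the normal quantile. Let $\rho_n$ be the infimum of all $x$ for which some estimator satisfies
$$\mathbb P(|\hat\psi-\psi|>x\,s_\Sigma)\le\alpha$$
for every admissible $(\Sigma,\theta)$ and every adversary.

Define $V_0$ as the positive root of the first equation below, and $V_k$ by the second:
$$V_0=\sigma^2+\frac{r^2\gamma V_0}{r^2+\gamma V_0},\qquad V_{k+1}=\sigma^2+\gamma V_k. \tag{2}$$
The sequence is strictly increasing. It tends to $\sigma^2/(1-\gamma)$ if $\gamma<1$ and to infinity otherwise.

When $\Sigma$ is known, root-$n$ inference without sparsity is available (Bradic et al., 2022; Bellec & Zhang, 2023; Chen et al., 2024). The equation for $V_0$ is the familiar fixed point of optimally tuned ridge regression (cf. Dicker, 2016). When $\Sigma$ is unknown and $p>n$, Kong & Valiant (2018) estimate the explained variance by polynomial approximation, and Lu (2026) studies minimax rates for a linear functional. Kong and Valiant also show that whitening with an $\eta$-accurate covariance leaves an additive error $O(\eta)$ in their isotropic estimator. Charikar et al. (2017) study learning from trusted and untrusted samples together. To our knowledge, none of these works gives an efficiency bound between known and unknown covariance, or treats a covariance estimated from corrupted data.

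The U-statistics below are those of higher-order influence function theory (Robins et al., 2008) and of Kong & Valiant (2018). The new ingredients are their optimal weights, a variance bound with the sharp exponential base, and the least favorable prior of Appendix E.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $(n)_\ell=n(n-1)\cdots(n-\ell+1)$. The symbol $\sum^*$ denotes summation over distinct sample indices. For a polynomial $g$, $\|g\|_1$ is the sum of the absolute values of its coefficients.

## 3 Methodology: Higher-Order Calibration

### 3.1 The robust Hessian

Let $d_m(P,P')$ be the supremum of $|P(E)-P'(E)|$ over the sets $E=\{x:x^\top Ax>t\}$ with $t\in\mathbb R$ and $A$ symmetric of rank at most $m$. Let $\widehat P$ be the empirical law of the unlabeled set. Following the minimum distance principle (Yatracos, 1985; Donoho & Liu, 1988), choose $\widetilde\Sigma\succ0$ to minimize, within $1/N$,
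$$\max_{1\le m\le p}\Big\{d_m\big(\widehat P,\mathcal N(0,\widetilde\Sigma)\big)-C_0\sqrt{pm/N}\Big\}. \tag{3}$$
The absolute constant $C_0$ is specified in Appendix A. This rule does not use $\epsilon$.

Now replace $X$, $\theta$ and $a$ by $\widetilde\Sigma^{-1/2}X$, $\widetilde\Sigma^{1/2}\theta$ and $\widetilde\Sigma^{-1/2}a/s_{\widetilde\Sigma}$. In these *whitened coordinates* $\|a\|=1$, and $\psi$ is measured in units of $s_{\widetilde\Sigma}$. Write the covariance of $X$ as $I-D$ and put $b=\mathbb E[XY]$. Then
$$\psi=a^\top(I-D)^{-1}b.$$
The procedures below work in these coordinates, and their outputs are multiplied by $s_{\widetilde\Sigma}$.

### 3.2 Removing the bias to order $k$

Let $F_i=(a,\,X_iY_i)$ and $F=(a,\,b)$, both $p\times2$ matrices. The symmetric $2\times2$ statistic
$$\widehat M_j=\frac1{(n)_{j+2}}\sum\nolimits^*F_{i_0}^\top\prod_{l=1}^j(I-X_{i_l}X_{i_l}^\top)\,F_{i_{j+1}} \tag{4}$$
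is unbiased for $F^\top D^jF$. Its off-diagonal entry $T_j$ estimates $a^\top D^jb$.

Fix integers $m\ge k\ge0$ and put $\omega=r^2/(r^2+\gamma V_0)$. Use the weights $c_j=\omega^{(j-k)_+}$ for $j\le m$ and $c_j=0$ for $j>m$. The estimator is computed in three steps.

1. Let $\hat\psi_0$ be the average of $a^\top X_iY_i$ over $\lfloor\sqrt n\rfloor$ labeled pairs.
2. Compute the $T_j$ from the other pairs, with responses $Y_i-\hat\psi_0a^\top X_i$.
3. Return $\hat\psi_{k,m}=\hat\psi_0+\sum_jc_jT_j$.

Its variance is described by
$$\mathcal V(c,x)=\sum_{j\ge0}\gamma^j\big\{\sigma^2c_j^2+x^2(c_j-c_{j+1})^2\big\}.$$

### 3.3 Inference with an unknown contamination level

Fix $\Gamma>\max(1,\gamma)$, and set
$$J=\lceil\log n\rceil,\qquad C_2=48(1+r^2+\sigma^2)\sqrt\Gamma,\qquad \tau_j=\frac{2C_2(j+2)^2\Gamma^{j/2}}{\sqrt{\alpha n}}.$$
Compute (4) from all labeled pairs. Call $(D',b')$ *feasible* if $D'$ is symmetric, $\|D'\|\le1/2$, and, with $F'=(a,b')$,
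$$|\widehat M_j-F'^\top D'^jF'|\le\tau_j\quad\text{entrywise, for }0\le j\le J.$$
Let $\mathcal C$ be the smallest interval containing $a^\top(I-D')^{-1}b'$ for all feasible pairs. The diagonal entries of $\widehat M_j$ allow the labeled data to certify that the remaining bias is small.

## 4 Theoretical Results

**Assumption 1 (Model).** Model (1) holds, and $\sigma,r>0$ are fixed and known.

**Assumption 2 (Sizes).** $p/n\to\gamma\in(0,\infty)$, $n/N\to0$, and $\epsilon=\epsilon_n\le\epsilon_0$, where $\epsilon_0$ is the absolute constant of Lemma 1.

Assumption 1 makes exact constants possible, and Proposition 2 shows what remains without it. The condition $n/N\to0$ is the one used for Roica. Write $\eta_m=\epsilon/\sqrt m+\sqrt{p/N}$.

**Lemma 1 (Robust Hessian error).** *There are absolute constants $\epsilon_0,C_1>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\sqrt{p/N}\le\epsilon_0$, then with probability at least $1-2e^{-p}$ the eigenvalues of $D$, ordered by decreasing modulus, satisfy*
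$$|\lambda_m|\le\min\{1/2,\ C_1\eta_m\}\qquad(1\le m\le p).$$

**Theorem 1 (Efficiency staircase).** *Let Assumptions 1 and 2 hold, and fix $k\ge0$.*

*(a) Suppose $\epsilon\ll n^{-1/(2k+2)}$ and $N\gg n^{1+1/(k+1)}$. For every fixed $m\ge k$, along every sequence of parameters and adversaries,*
$$\frac{\sqrt n\,(\hat\psi_{k,m}-\psi)}{s_\Sigma\sqrt{\mathcal V(c,r_n)}}\xrightarrow{d}\mathcal N(0,1),\qquad r_n^2=\theta^\top\Sigma\theta-\psi^2/s_\Sigma^2\le r^2.$$
*Moreover $\mathcal V(c,r)\to V_k$ as $m\to\infty$. Hence $\limsup\sqrt n\rho_n\le z\sqrt{V_k}$.*

*(b) Suppose $k=0$ or $\epsilon\gg n^{-1/(2k)}$. Then, for any $N$, $\liminf\sqrt n\rho_n\ge z\sqrt{V_k}$.*

*When both sets of conditions hold, $\sqrt n\rho_n\to z\sqrt{V_k}$.*

Under (a), the interval $\hat\psi_{k,m}\pm z\,s_{\widetilde\Sigma}\sqrt{\mathcal V(c,r)/n}$ is asymptotically valid, uniformly over parameters and adversaries. For example, take $\gamma=0.9$ and $\sigma=r=1$. The first four heights are $1.59,\ 2.43,\ 3.19,\ 3.87$, whereas least squares has variance $10$.

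**Theorem 2 (Unknown contamination level).** *Let Assumptions 1 and 2 hold. For all large $n$, uniformly over $\epsilon\le\epsilon_0$, parameters and adversaries, with probability at least $1-\alpha$ we have $\psi\in\mathcal C$ and*
$$\frac{|\mathcal C|}{s_\Sigma}\le C\min_{1\le m\le J/2}\left\{\frac{m^3e^{Cm\eta_m}\Gamma^m}{\sqrt n}+(C\eta_m)^{2m}\right\}, \tag{5}$$
*where $C$ depends only on $r,\sigma,\Gamma,\alpha$. The right side is always $n^{-1/2+o(1)}$. It is $O(n^{-1/2})$ if $\eta_1\le n^{-\beta}$ for some fixed $\beta>0$.*

**Theorem 3 (Fixed or slowly vanishing contamination).** *Let Assumptions 1 and 2 hold, with $\epsilon=n^{-o(1)}$.*

*(a) If $\gamma<1$, then $\sqrt n\rho_n\to z\sigma/\sqrt{1-\gamma}$, which least squares attains.*

*(b) If $\gamma>1$ and $N\ge p\epsilon^{-2}\log n$, then*
$$n\rho_n^2=\gamma^{(1+o(1))k_n},\qquad k_n=\frac{\log n}{\log(\epsilon^{-2}\log n)}.$$

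For fixed $\epsilon$ and $\gamma>1$, this reads
$$\rho_n=n^{-\frac12+\frac{(1+o(1))\log\gamma}{2\log\log n}}.$$
The loss is so small because the adversary must divide its budget: it can distort $m$ directions by only about $\epsilon/\sqrt m$ each. Discarding the corrupted data costs much more.

**Proposition 1.** *If $p>n$, the minimax radius over estimators that use only the labeled data equals $r$. The pre-trained model already attains this radius.*

The tolerance of polynomially small contamination needs neither Gaussianity nor a correct linear model.

**Proposition 2.** *Let $(X,Y)$ have any law with $\Sigma=\mathbb EXX^\top\succ0$, $\mathbb EY^4\le K$, and $\mathbb E(u^\top X)^4\le K(u^\top\Sigma u)^2$ for all $u$. Let $\theta=\Sigma^{-1}\mathbb E[XY]$ and $p=O(n)$. For fixed $k$ and any whitening matrix with $\|D\|\le1/2$ that is chosen independently of the labeled data,*
$$\mathbb E\Big(\sum_{j\le k}T_j-\psi\Big)^2=O\big(n^{-1}+\|D\|^{2k+2}\big),$$
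*where the expectation is over the labeled data.*

Under this moment condition and a bounded condition number, the estimator of Oliveira & Rico (2024) gives $\|D\|=O_P(\sqrt\epsilon+\sqrt{p/N})$. Root-$n$ estimation then follows whenever $\epsilon$ and $n/N$ are polynomially small.

## 5 Concluding Remarks

In high-dimensional regression, corrupted unlabeled data lose their value in discrete steps. When $\gamma>1$, even a fixed corrupted fraction leaves enough value to turn an impossible problem into a nearly parametric one.

Several questions remain. The exact constants are for the Gaussian linear model, and general M-estimation is open. At $\epsilon\asymp n^{-1/(2k)}$, Theorem 1 places the variance only between $V_{k-1}$ and $V_k$. The conditions on $N$ are not claimed to be necessary. Finally, we give no polynomial-time algorithm for (3), and the constants in $\mathcal C$ are conservative.

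## References

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. Prediction-powered inference. *Science*, 2023.

Anonymous. Robust prediction-powered inference under data corruption. Under review.

Bai, Z., Miao, B., and Pan, G. On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*, 2007.

Bellec, P. and Zhang, C.-H. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.

Bradic, J., Fan, J., and Zhu, Y. Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, 2022.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.

Chen, X., Liu, L., and Mukherjee, R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

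Devroye, L., Mehrabian, A., and Reddad, T. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

Dicker, L. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.

Donoho, D. and Liu, R. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.

Dumitriu, I. and Edelman, A. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Lu, J. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

Oliveira, R. and Rico, Z. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*, 2024.

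Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

Winther, R. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 1980.

Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Proof of Lemma 1

We use Theorem 1.1 of Devroye et al. (2018). If $\Sigma_1,\Sigma_2\succ0$ and $x$ is the $\ell_2$ norm of the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$, then
$$\tfrac1{100}\min(1,x)\le \mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le\tfrac32x. \tag{6}$$

Every set in the definition of $d_m$ has the form $\{x:\sum_{l\le m}(u_l^\top x)(v_l^\top x)>t\}$. This is one quadratic inequality in $2pm+1$ parameters, so the class has VC dimension $O(pm)$ (Goldberg & Jerrum, 1995). By the VC inequality and bounded differences, there is an absolute $C_0$ such that the clean empirical law is within $C_0\sqrt{pm/N}$ of $\mathcal N(0,\Sigma)$ in $d_m$, except with probability $e^{-pm}$. Take a union bound over $m$.

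On this event, criterion (3) is at most $\epsilon$ at $\Sigma$. The triangle inequality gives
$$d_m\big(\mathcal N(0,\widetilde\Sigma),\mathcal N(0,\Sigma)\big)\le x_m:=2\epsilon+(2C_0+1)\sqrt{pm/N}.$$
The left side dominates the total variation distance between the whitened marginals on the first $m$ eigenvectors of $D$, because their likelihood ratio set belongs to the class.

Take $\epsilon_0=1/\{200(2C_0+3)\}$ and $m_0=\lfloor\epsilon_0^2N/p\rfloor\ge1$. For $m\le m_0$ we have $x_m\le1/200$, so (6) gives
$$\sqrt m\,|\lambda_m|\le\Big(\sum_{l\le m}\lambda_l^2\Big)^{1/2}\le100x_m\le\tfrac12.$$
For $m>m_0$, use $|\lambda_m|\le|\lambda_{m_0}|\le1/(2\sqrt{m_0})\le\epsilon_0^{-1}\sqrt{p/N}$. ∎

In Appendices B–D we use whitened coordinates and condition on an unlabeled set for which Lemma 1 holds. Then $s_\Sigma^2\in[2/3,2]$, and $s_\Sigma\to1$ if $\eta_1\to0$.

## B Fluctuations of the U-Statistics

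Let $Z_i\sim\mathcal N(0,I_{p+1})$ be independent and put $W_i=Z_iZ_i^\top-I$. For fixed vectors $u,v$ and matrices $A_l$, define
$$Q_\ell=\frac1{(n)_\ell}\sum\nolimits^*u^\top W_{i_1}A_1W_{i_2}\cdots A_{\ell-1}W_{i_\ell}v.$$

**Lemma 2.** *With $\mathsf N(A)=\max\{\|A\|_F,\ 2\sqrt\ell\,(p+1)^{1/4}\|A\|\}$,*
$$\mathbb EQ_\ell^2\le\frac8{(n)_\ell}\|u\|^2\|v\|^2\prod_{l<\ell}\mathsf N(A_l)^2.$$

*Proof.* Two summands are uncorrelated unless they use the same set of sample indices. The entries of $W$ satisfy
$$\mathbb E[W_{xy}W_{x'y'}]=\mathbf 1_{x=x',\,y=y'}+\mathbf 1_{x=y',\,y=x'}.$$
Hence $(n)_\ell\mathbb EQ_\ell^2$ is a sum over signed permutations. These specify the order and orientation of the $W$'s in the second copy of the kernel.

Each term is a product of traces and of two bilinear forms whose ends are $u,u,v,v$. Every trace alternates between matrices of the two copies. Call a matrix *intact* if it lies in a trace of length two. Such a trace is at most the product of the two Frobenius norms. Longer traces have length at least four. So each matrix that is not intact contributes a factor of at most $(p+1)^{1/4}\|A_l\|\le\mathsf N(A_l)/\sqrt{4\ell}$.

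Suppose $t$ matrices of the first copy are not intact. The same then holds for the second copy, so the term is at most $(4\ell)^{-t}\|u\|^2\|v\|^2\prod_l\mathsf N(A_l)^2$ in modulus. The signed permutation is obtained by cutting the first copy at these $t$ places, then ordering and orienting the $t+1$ blocks. The number of choices is at most
$$\binom{\ell-1}{t}(t+1)!\,2^{t+1}\le2(t+1)(2\ell)^t.$$
Finally, $\sum_{t\ge0}2(t+1)2^{-t}=8$. ∎

**Lemma 3.** *For large $n$ and all $j\le J$, each entry of $\widehat M_j$ has standard deviation at most $C_2(j+2)\Gamma^{j/2}/\sqrt n$.*

*Proof.* Write $X_i=BZ_i$ and $Y_i=y^\top Z_i$, where $B=(\Sigma^{1/2},0)$ and $y=(\Sigma^{1/2}\theta,\sigma)$. Then
$$I-X_iX_i^\top=D-BW_iB^\top,\qquad X_iY_i=b+BW_iy. \tag{7}$$
Expanding (4) expresses each centered entry as a signed sum of statistics $Q_\ell$ with $1\le\ell\le j+2$. Their interior matrices are $B^\top D^eB$ with $e\ge0$. Each end vector is $y$, $B^\top D^ea$ or $B^\top D^eb$.

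Since $\|D\|\le1/2$, the norms of the possible vectors at one end of a given entry sum to at most $4(1+r^2+\sigma^2)^{1/2}$. For the interior matrices,
$$\sum_{e\ge0}\mathsf N(B^\top D^eB)\le\sqrt p+4\|D\|_F+6\sqrt{J+2}\,(p+1)^{1/4}.$$
Lemma 1 gives $\|D\|_F^2=O(\log p+p^2/N)=o(p)$, so this sum is eventually at most $\sqrt{\Gamma n}$. Also $(n)_\ell\ge\frac89n^\ell$ for large $n$ and $\ell\le J+2$. By Lemma 2 and Minkowski's inequality, the standard deviation is at most
$$48(1+r^2+\sigma^2)\,n^{-1/2}\sum_{\ell=1}^{j+2}\Gamma^{(\ell-1)/2}.\qquad∎$$

Let $\Pi$ be the projection onto the first $p$ coordinates. Write $Q_\ell(v)$ for the statistic with $u=e_1$ and all $A_l=\Pi$.

**Lemma 4.** *Any finite collection of the variables $\sqrt n\,Q_\ell(v)$, with $\ell\ge1$ and $v\in\{e_2,e_{p+1}\}$, converges jointly to independent $\mathcal N(0,\gamma^{\ell-1})$ variables.*

*Proof.* In the expansion of Lemma 2, the identity permutation contributes $p^{\ell-1}$. The full reversal contributes zero because $e_1\perp v$. All other terms are $o(p^{\ell-1})$. Thus $n\mathbb EQ_\ell(v)^2\to\gamma^{\ell-1}$.

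Expand the matrix products in coordinates. Let $Q'_\ell(v)$ retain the terms whose $\ell-1$ intermediate coordinates are distinct elements of $\{3,\dots,p\}$. These terms correspond to self-avoiding paths in the bipartite graph of samples and coordinates, and each term is the product of the entries of $Z$ along its path. They are $(n)_\ell(p-2)_{\ell-1}$ orthonormal monomials. They are orthogonal to the discarded terms, because a walk from coordinate 1 that uses each edge of such a path once must be that path. Therefore $n\mathbb E(Q_\ell-Q'_\ell)^2\to0$.

Consider a mixed moment of the variables $\sqrt nQ'_\ell(v)$. A path has $2\ell-1$ interior vertices and normalization asymptotic to $n^{-(2\ell-1)/2}$. A nonzero expectation requires every edge, and hence every interior vertex, to lie on at least two paths. Configurations with an interior vertex on three or more paths therefore contribute $O(n^{-1/2})$.

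In the remaining configurations, two paths through an interior vertex share both edges at that vertex. By connectivity they coincide. The limiting moment is thus a sum over pairings of factors with equal $(\ell,v)$, which is the Gaussian moment formula. ∎

## C Proof of Theorem 1(a)

The hypotheses give $\|D\|^{k+1}=o(n^{-1/2})$. The pilot has bias $O(\|D\|)$ and variance $O(n^{-1/2})$. Hence $\theta'=\theta-\hat\psi_0a$ satisfies $a^\top\theta'=o_P(1)$, and its component orthogonal to $a$ has squared norm $r_n^2+o(1)$.

Condition on the pilot, pass to subsequences, and rotate. We may then assume $a=e_1$, $r_n\to x\le r$ and $\|\theta'-xe_2\|\to0$. Removing the pilot observations does not change the limit of $p/n$.

Since $\mathbb ET_j=a^\top(D^j-D^{j+1})\theta'$ and $c_0=\dots=c_k=1$, the conditional bias is
$$\sum_{j\ge k}(c_{j+1}-c_j)\,a^\top D^{j+1}\theta'=o(n^{-1/2}).$$

For fixed $\ell$, Lemma 2 bounds the $L^2$ norm of $Q_\ell$ by $Cn^{-1/2}\|u\|\|v\|\prod_l\|A_l\|$. Expand $T_j-\mathbb ET_j$ by (7). By multilinearity, we incur an error $o(n^{-1/2})$ in $L^2$ on replacing $D$, $B$, $b$ and $y$ by $0$, $(I,0)$, $xe_2$ and $xe_2+\sigma e_{p+1}$. With $Q_0=0$, this gives
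$$T_j-\mathbb ET_j=(-1)^j\{xQ_j(e_2)+xQ_{j+1}(e_2)+\sigma Q_{j+1}(e_{p+1})\}+o_P(n^{-1/2}).$$
Consequently,
$$\hat\psi_{k,m}-\psi=\sum_{j\ge0}(-1)^j\{\sigma c_jQ_{j+1}(e_{p+1})+x(c_j-c_{j+1})Q_{j+1}(e_2)\}+o_P(n^{-1/2}).$$
Lemma 4 gives the normal limit with variance $\mathcal V(c,x)$.

It remains to evaluate the variance. By (2) and the definition of $\omega$,
$$r^2(1-\omega)=\gamma\omega V_0,\qquad V_0=\sigma^2+\gamma\omega V_0=\sigma^2+r^2(1-\omega)^2+\gamma\omega^2V_0. \tag{8}$$
Thus $\gamma\omega^2<\gamma\omega<1$. For the untruncated weights $c^*_j=\omega^{(j-k)_+}$,
$$\mathcal V(c^*,r)=\sigma^2\sum_{j<k}\gamma^j+\gamma^k\,\frac{\sigma^2+r^2(1-\omega)^2}{1-\gamma\omega^2}=\sigma^2\sum_{j<k}\gamma^j+\gamma^kV_0=V_k. \tag{9}$$
Truncation at $m$ changes this by $O((\gamma\omega^2)^m)$. ∎

## D Proof of Theorem 2

By Lemma 3 and Chebyshev's inequality, the true pair $(D,b)$ is infeasible with probability at most $\sum_{j\ge0}3\alpha/\{4(j+2)^2\}<\alpha/2$. Together with Lemma 1, this proves coverage. Assume from now on that $(D,b)$ is feasible.

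We borrow the polynomial used to prove superlinear convergence of conjugate gradients (cf. Winther, 1980):
$$q(x)=\prod_{l\le m}\frac{x-\lambda_l}{1-\lambda_l}.$$
It vanishes at the first $m$ eigenvalues. At any other eigenvalue, its $l$th factor has modulus at most $4|\lambda_l|$. Using $\eta_l\le\sqrt{m/l}\,\eta_m$ and $m^m/m!\le e^m$, we get
$$\|q(D)\|\le(C\eta_m)^m,\qquad \|q\|_1\le\exp\Big(3\sum_{l\le m}|\lambda_l|\Big)\le e^{Cm\eta_m}.$$
Because $q(1)=1$, the function $g=(1-q^2)/(1-x)$ is a polynomial of degree below $2m$. It satisfies
$$\|g\|_1\le2m\|q\|_1^2,\qquad \frac1{1-x}=g(x)+\frac{q(x)^2}{1-x}.$$

Let $(D',b')$ be feasible. Its moments of order at most $2m$ differ from the true ones by at most $2\tau_{2m}$. The off-diagonal entries give
$$|a^\top g(D')b'-a^\top g(D)b|\le4m\|q\|_1^2\tau_{2m}.$$
The diagonal entries give
$$\max\{\|q(D')a\|^2,\ \|q(D')b'\|^2\}\le C\|q(D)\|^2+2\|q\|_1^2\tau_{2m}.$$
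Finally,
$$|a^\top(I-D')^{-1}b'-a^\top g(D')b'|\le2\|q(D')a\|\,\|q(D')b'\|.$$
All points of $\mathcal C$ therefore lie within $C\{m\|q\|_1^2\tau_{2m}+\|q(D)\|^2\}$ of the single number $a^\top g(D)b$. This proves (5).

If $\eta_1\le n^{-\beta}$, take $m=\lceil1/(4\beta)\rceil$. In general, take $m=\lfloor\beta\log n\rfloor$ for an arbitrarily small fixed $\beta>0$. Then $\eta_m\to0$, and the bound is $n^{-1/2+\beta\log\Gamma+o(1)}$. ∎

## E Proof of Theorem 1(b)

We return to the original coordinates and take $\|a\|=1$. Let $\mathbf X$ be the labeled design and $S=\mathbf X^\top\mathbf X/n$.

The prior hides a chain of $k$ weak interactions, starting at $a$, in the precision matrix. Its density is chosen so that the chain is Gaussian given the design, up to a negligible truncation. A second chain, not attached to $a$, lets us move the conditional mean of $\theta$ without changing its conditional covariance.

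The construction is also needed for Theorem 3, so we allow $k=O(\log n)$. Fix $r_1\in(0,r)$. Choose deterministic $\delta\in(0,1]$, $\nu>0$ and a nonzero polynomial $g$ of degree at most $k$, all possibly depending on $n$, such that
$$\delta\sqrt k=o(\epsilon),\qquad \nu\,\delta^{-k}(1+p/n)^k\|g\|_1\to0. \tag{10}$$
If $k=0$, the chains are empty, no corruption is used, and the first condition is omitted.

**Step 1: The covariance and the adversary.** Put $u_0=a$, $u'_0=0$ and $U=(u_1,\dots,u_k,u'_1,\dots,u'_k)\in\mathbb R^{p\times2k}$. Set
$$\Sigma^{-1}=I+\Delta,\qquad \Delta=\delta\sum_{j=1}^k\big(u_{j-1}u_j^\top+u_ju_{j-1}^\top+u'_{j-1}u_j'^\top+u'_ju_{j-1}'^\top\big).$$
On $\mathcal G=\{\|U\|\le2\}$ we have $\|\Delta\|_F\le12\delta\sqrt k\to0$. In particular $s_\Sigma\to1$ uniformly on $\mathcal G$. Give $U$ the density proportional to
$$\mathbf 1_{\mathcal G}\,\det(I+\Delta)^{-n/2}\exp\Big\{-\frac p2\|U\|_F^2+\frac n2\operatorname{tr}\Delta\Big\}. \tag{11}$$

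By (6), $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))=o(\epsilon)$. The adversary maximally couples each clean point to a standard Gaussian point. It substitutes the coupled sample whenever its budget allows, which by Markov's inequality has probability $1-o(1)$. Up to $o(1)$ in total variation, the unlabeled set is then independent of the parameters and the labeled data. It may be ignored.

Also $S=\Sigma^{1/2}S_0\Sigma^{1/2}$, where $S_0$ is the sample second moment matrix of $n$ standard Gaussian vectors. Hence $\|S-S_0\|=o_P(1)$, and $\|S\|\le(2+\sqrt\gamma)^2$ with probability tending to one. We work on this event.

**Step 2: The chains given the design.** Let $R=\delta(n/p)(I-S)$, so that $\|R\|=O(\delta)$. Multiplying (11) by the likelihood of $\mathbf X$ shows that the conditional density of $U$ is proportional to
$$\mathbf 1_{\mathcal G}\exp\Big\{-\frac p2\|U\|_F^2+p\sum_{j=1}^k\big(u_{j-1}^\top Ru_j+u_{j-1}'^\top Ru'_j\big)\Big\}.$$
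Without the indicator, the two chains are independent Gaussians with the same precision $p(I-\mathsf P\otimes R)$, where $\mathsf P$ is the adjacency matrix of a path on $k$ vertices. The second chain has mean zero. The mean of the first solves
$$\bar u_j=R(\bar u_{j-1}+\bar u_{j+1})\quad(1\le j\le k),\qquad \bar u_0=a,\quad\bar u_{k+1}=0.$$

Define $H_{-1}=0$, $H_0=1$ and $H_j(w)=H_{j-1}(w)-w^2H_{j-2}(w)$. Then
$$H_j(w)=\sum_{0\le l\le j/2}(-1)^l\binom{j-l}{l}w^{2l}.$$
For $0\le j\le k$, the coefficients of $H_j-1$ are dominated in modulus by those of $(1+w^2)^k-1$. Thus $\|H_j(R)-I\|=O(k\delta^2)=o(1)$. Substitution verifies that
$$\bar u_j=R^jH_{k-j}(R)\,H_k(R)^{-1}a\qquad(0\le j\le k). \tag{12}$$

Under this Gaussian law, the mean of $U$ has Frobenius norm $O(\delta)$. The square root of its covariance is $p^{-1/2}(I+O(\delta))$ in operator norm. So for a standard Gaussian $p\times2k$ matrix $\Xi$,
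$$\|U-\Xi/\sqrt p\|_F=O_P(\delta\sqrt k)=o_P(1).$$
Since $\|\Xi\|/\sqrt p\le1+o_P(1)$, the event $\mathcal G$ has probability $1-o(1)$. Dropping the indicator therefore costs $o(1)$ in total variation.

**Step 3: The regression vector.** On polynomials of degree at most $k$, the linear map $y^j\mapsto y^jH_{k-j}(\delta y)$ differs from the identity by at most $(1+\delta^2)^k-1=o(1)$ in the operator norm induced by $\|\cdot\|_1$. For large $n$ its inverse has norm at most 2. Hence there are deterministic $t_0,\dots,t_k$ with
$$g\big(1-(p/n)y\big)=\sum_{j=0}^kt_j(\delta y)^jH_{k-j}(\delta y),\qquad \|t\|_1\le2\delta^{-k}(1+p/n)^k\|g\|_1.$$
By (12),
$$v:=\sum_jt_j\bar u_j=H_k(R)^{-1}g(S)a.$$

Let $\kappa=(\nu\|t\|_1)^{1/2}$, which tends to zero by (10). Independently draw $\theta_\circ\sim\mathcal N(0,r_1^2I/p)$ and $h\sim\mathcal N(0,\kappa^2)$ conditioned on $|h|\le1$. Put
$$\theta=\theta_\circ+\frac\nu\kappa\sum_{j=0}^kt_j\big(hu_j+\sqrt{1-h^2}\,u'_j\big).$$
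The second term has norm at most $4\kappa$ on $\mathcal G$. So $\theta^\top\Sigma\theta\le r^2$ with probability tending to one.

Under the Gaussian law of Step 2, the vectors $A=\sum_jt_j(u_j-\bar u_j)$ and $A'=\sum_jt_ju'_j$ are independent centered Gaussians with the same covariance. The law of $hA+\sqrt{1-h^2}A'$ therefore does not depend on $h$. We may now also remove the conditioning on $h$. Up to $o(1)$ in total variation,
$$\theta\mid\mathbf X\sim\mathcal N(0,\ K+\nu^2vv^\top)\quad\text{for some }K=K(\mathbf X)\succeq r_1^2I/p.$$

**Step 4: The posterior variance.** In this model, the posterior of $\psi$ given all labeled data is Gaussian with variance
$$\Omega=a^\top\big\{nS/\sigma^2+(K+\nu^2vv^\top)^{-1}\big\}^{-1}a.$$
For any vector $w$, Cauchy–Schwarz gives $(v+w)^\top(K+\nu^2vv^\top)^{-1}(v+w)\le\nu^{-2}+w^\top K^{-1}w$. A second application gives
$$n\Omega\ge\frac{\{a^\top(v+w)\}^2}{\sigma^{-2}(v+w)^\top S(v+w)+(p/n)r_1^{-2}\|w\|^2+(n\nu^2)^{-1}}. \tag{13}$$
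No interval of half-length $x$ has posterior probability above $2\Phi(x/\sqrt\Omega)-1$. Average the guarantee of Definition 2 over the prior, and recall that $s_\Sigma\to1$. It follows that, for deterministic $\Omega_n>0$,
$$\mathbb P(\Omega\ge\Omega_n)\to1\quad\Longrightarrow\quad\rho_n\ge(z-o(1))\sqrt{\Omega_n}. \tag{14}$$

**Step 5: Fixed $k$.** Let $\mu_\gamma$ be the Marchenko–Pastur law with mean 1 and variance $\gamma$. For every fixed polynomial $G$, $a^\top G(S_0)a\to\int G\,d\mu_\gamma$ in probability (Bai et al., 2007). By Step 1 the same holds for $S$.

The orthonormal polynomials $\pi_j$ of $\mu_\gamma$ have a Jacobi matrix with diagonal $(1,1+\gamma,1+\gamma,\dots)$ and off-diagonal entries $\sqrt\gamma$. This is the limit of the bidiagonal Wishart model (Dumitriu & Edelman, 2002). Thus, for $G=\sum_jq_j\pi_j$,
$$\int G\,d\mu_\gamma=q_0,\qquad\int xG(x)^2\,d\mu_\gamma(x)=\sum_{j\ge0}(q_j+\sqrt\gamma\,q_{j+1})^2.$$

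Take a finitely supported sequence $q$ with $q_0\ne0$, and set
$$g=\sum_{j\le k}q_j\pi_j,\qquad w=\sum_{j>k}q_j\pi_j(S)a.$$
The hypothesis of (b) lets us choose $\delta$ and $\nu$ that satisfy (10) and $n\nu^2\to\infty$. Apply (13) and (14), then let $r_1\uparrow r$. We obtain
$$\liminf\frac{n\rho_n^2}{z^2}\ge\frac{q_0^2}{\mathcal E(q)},\qquad \mathcal E(q)=\frac1{\sigma^2}\sum_{j\ge0}(q_j+\sqrt\gamma\,q_{j+1})^2+\frac\gamma{r^2}\sum_{j>k}q_j^2.$$
By continuity this holds for all $q\in\ell_2$ with $q_0\neq0$. Choose
$$q_j=(-1)^j\gamma^{-j/2}\sigma^2\sum_{l\ge j}\gamma^lc^*_l.$$
By (8), $q_0=V_k$, and $|q_j|=\gamma^{j/2}\omega^{j-k}V_0$ for $j\ge k$. In particular $q\in\ell_2$. Moreover,
$$(q_j+\sqrt\gamma\,q_{j+1})^2=\sigma^4\gamma^j(c_j^*)^2\quad(j\ge0),\qquad \frac\gamma{r^2}q_{j+1}^2=r^2\gamma^j(c^*_j-c^*_{j+1})^2\quad(j\ge k).$$
Hence $\mathcal E(q)=\mathcal V(c^*,r)=V_k$ by (9), and $q_0^2/\mathcal E(q)=V_k$. ∎

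## F Proof of Theorem 3

**Part (a).** Theorem 1(b) applies for every $k$, and $V_k\to\sigma^2/(1-\gamma)$. Conversely, the least squares error is centered Gaussian given the design. Its conditional variance is distributed as $\sigma^2s_\Sigma^2/\chi^2_{n-p+1}$, which gives the matching upper bound.

**Part (b).** Put $L=\log(\epsilon^{-2}\log n)$. Then $L\to\infty$, $k_n=(\log n)/L\to\infty$ and $k_n=o(\log n)$. Fix $\beta\in(0,1)$.

*Upper bound.* Use the midpoint of $\mathcal C$, and take $m=\lceil(1+\beta)k_n/2\rceil$ in (5). The condition on $N$ gives $\eta_m\le2\epsilon/\sqrt m\to0$. Since $\log(m/\epsilon^2)=L-\log L+O(1)$,
$$(C\eta_m)^{2m}\le e^{-(1-o(1))mL}=o(n^{-1/2}).$$
Thus $n\rho_n^2\le\Gamma^{(1+\beta+o(1))k_n}$. Let $\beta\downarrow0$ and $\Gamma\downarrow\gamma$.

*Lower bound.* Use Steps 1–4 of Appendix E with
$$k=\lfloor(1-\beta)k_n\rfloor,\qquad\delta=e^{-L/2},\qquad\nu=n^{-1/2+\beta/4},\qquad w=0.$$
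Fix $\zeta\in(1,\sqrt\gamma)$. With $\mathsf T_k$ the Chebyshev polynomial, let
$$g(x)=\mathsf T_k\Big(\frac{\gamma+\zeta^2-x}{2\zeta\sqrt\gamma}\Big)\Big/\ \mathsf T_k\Big(\frac{\gamma+\zeta^2}{2\zeta\sqrt\gamma}\Big).$$
Then $g(0)=1$ and $\|g\|_1\le C^k=n^{o(1)}$. On the interval $\mathcal I=[(\sqrt\gamma-\zeta)^2,(\sqrt\gamma+\zeta)^2]$ we have $|g|\le2(\zeta/\sqrt\gamma)^k$. Condition (10) holds because $\delta\sqrt k\le\epsilon/\sqrt L$ and $\delta^{-k}\le n^{(1-\beta)/2}$.

The extreme nonzero eigenvalues of $S_0$ converge to $(\sqrt\gamma\pm1)^2$ (see Davidson & Szarek, 2001). So the nonzero eigenvalues of $S$ lie in $\mathcal I$ with probability tending to one. The moment convergence in Step 5 and this spectral gap show that the squared norm of the projection of $a$ on $\ker S$ tends to $\mu_\gamma(\{0\})=1-1/\gamma$.

The matrix $H_k(R)$ commutes with $S$ and tends to $I$. Therefore
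$$a^\top v\to1-1/\gamma\ \text{ in probability},\qquad v^\top Sv\le C(\zeta^2/\gamma)^k$$
with probability tending to one. The term $(n\nu^2)^{-1}=n^{-\beta/2}$ is negligible beside $(\zeta^2/\gamma)^k=n^{-o(1)}$. By (13) and (14), $n\rho_n^2\ge C^{-1}(\gamma/\zeta^2)^k$ for large $n$. Let $\beta\downarrow0$ and $\zeta\downarrow1$. ∎

## G Proofs of the Propositions

**Proposition 1.** The estimator $0$ has error at most $rs_\Sigma$. For the lower bound, draw $w$ uniformly from the unit sphere and set
$$\Sigma=I-(1-\kappa^2)ww^\top,\qquad\theta=rw/\kappa.$$
The likelihood depends on $w$ only through $\mathbf Xw$. Let $w'$ be obtained from $w$ by reversing its component in $\ker\mathbf X$. Then $(w',\text{data})$ has the same law as $(w,\text{data})$.

Keep $n$ and $p$ fixed and let $\kappa\to0$. The design converges to a matrix of rank $n$ that annihilates $w$, so $w'\to-w$. The values of $\psi/s_\Sigma$ at $w$ and $w'$ therefore tend to $r$ and $-r$ in some order. For $x<r$, with probability tending to one, no number is within $xs_\Sigma$ of the target at both parameters. The average failure probability is then at least $1/2-o(1)>\alpha$. ∎

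**Proposition 2.** The bias is $-a^\top D^{k+1}\theta$, and $\|\theta\|^2\le2\mathbb EY^2$. Split each factor in $T_j$ into its mean and its centered part. A term with $\ell$ centered factors is a degenerate U-statistic. If its kernel is $G$, its variance is at most $\ell!\,\mathbb EG^2/(n)_\ell$.

The fourth moment conditions give
$$\mathbb E\{u^\top(XX^\top-\Sigma)v\}^2\le C\|u\|^2\|v\|^2,\qquad\mathbb E\{u^\top(XY-b)\}^2\le C\|u\|^2.$$
Summing over a basis gives $\mathbb E\|(XX^\top-\Sigma)v\|^2\le Cp\|v\|^2$ and $\mathbb E\|XY-b\|^2\le Cp$. Integrate out the leftmost centered factor with the first pair of bounds, and the other factors with the second pair. This yields $\mathbb EG^2=O(p^{\ell-1})$. Each of the finitely many terms therefore has variance $O(1/n)$. ∎
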